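\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{lem}{Lemma}[section]
\newtheorem{propo}{Proposition}[section]
\newcommand{\DD}{\mathcal D}
\newcommand{\SSS}{\mathcal S}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\PPP}{\mathbb P}
\newcommand{\EEE}{\mathbb E}
\newcommand{\RRR}{\mathbb R}
\newcommand{\wth}{\mathfrak h}
\newcommand{\e}{\epsilon}

\title{Some exact limit laws for the local uniform empirical process along sample-dependent monotone bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $t\in[0,1)$ and let $Z_n(h)$ be the standardized number of points of a uniform sample of size $n$ in $(t,t+h)$. We ask what is left of the law of the iterated logarithm when the bandwidth may depend on the whole sequence of observations, subject only to $h_n\downarrow0$ and $nh_n\to\infty$. For $0<a\le1$, the cluster sets of $Z_n(h_n)$ in $\RRR$ that can be obtained with $h_n=n^{-a+o(1)}$ are, almost surely, exactly the closed sets of Gaussian measure at least $1/(1+a)$. The statistic can be ultimately confined to a given finite union of nondegenerate closed intervals if and only if that set has Gaussian measure larger than $1/2$. We find two exact terms of the decay of $h_n$ that this requires. For bandwidths lying above a regular sequence $\wth_n=n^{-o(1)}$, the unavoidable cluster points of the local empirical process form the Strassen ball, once $\log\log n$ is replaced by $\log(\log n/\log(1/\wth_n))$.
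\end{abstract}

\section{Introduction}

Let $U_1,U_2,\ldots$ be independent and uniform on $[0,1]$. Let $F_n$ be the empirical distribution function of the first $n$ of them, and let $\alpha_n(x):=\sqrt n(F_n(x)-x)$ and $\beta_n(x):=\sqrt n(F_n^{\leftarrow}(x)-x)$ be the empirical and quantile processes. A point $t\in[0,1)$ is fixed throughout. The local empirical process with bandwidth $h$ is
\[
\DD_{n,h,t}(s):=\alpha_n(t+hs)-\alpha_n(t),\qquad s\in[0,1].
\]
We use $\|\cdot\|$ for the sup norm, $\log_2$ and $\log_3$ for iterated logarithms, and $[x]$ for the integer part. The Strassen ball $\SSS$ consists of the absolutely continuous $g$ with $g(0)=0$ and $\|g\|_H^2:=\int_0^1\dot g^2\le1$. The notation $x_n\leadsto C$ means that $C$ is the set of cluster points of $(x_n)$. For real sequences, only finite cluster points are counted.

Mason (1988) proved that, for constants such that $h_n\downarrow0$, $nh_n\uparrow\infty$ and $nh_n/\log_2n\to\infty$,
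\begin{equation}\label{mason}
\frac{\DD_{n,h_n,t}}{(2h_n\log_2n)^{1/2}}\leadsto\SSS\qquad\text{almost surely.}
\end{equation}
This law has an outer half, which bounds the fluctuations, and an inner half, which guarantees that they occur. Varron (2012) examined both halves uniformly over all $h$ between two such sequences. He obtained the outer half with $\sqrt2\SSS$ in place of $\SSS$. He also showed that the uniform version of the inner half fails when one of the two sequences is negligible with respect to the other.

A main use of uniformity in $h$ is to cover bandwidths chosen from the data (see Einmahl and Mason (2005)). How \emph{large} such a choice can make a standardized statistic is well studied. We refer to Cs\'aki (1977) for almost sure results and to Armstrong and Koles\'ar (2018) for distributional ones. Varron's counterexample raises the opposite question, since the statement he disproved would have made every $g\in\SSS$ a cluster point for every choice of bandwidths in the range.

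\begin{quote}
Suppose that $h_n$ still has to decrease, but may be chosen after looking at the sample. Which fluctuations can then be avoided forever, and how fast must $h_n$ decrease to avoid them?
\end{quote}

We know of no earlier work on this question. For bandwidths of polynomial order, it turns out that the iterated logarithm can be removed altogether, and that the only constraint on the cluster set of the standardized count is a lower bound on its Gaussian measure.

The reason can be seen on a Wiener sheet $W$. Along an increasing path $(x,y)$ that does not anticipate, $W(x,y)$ is a martingale with bracket $xy$, however the path is steered. This idea belongs to the theory of two-parameter martingales and optional increasing paths (Cairoli and Walsh (1975), Walsh (1981)). It suggests that the standardized count behaves as one and the same Ornstein--Uhlenbeck process, whether $\log n$ or $\log(1/h)$ is being increased. If we take new observations while the count is in a set $A$, and shrink the window while it is outside, then $\log n$ and $\log(1/h)$ become the occupation times of $A$ and of its complement. We carry this out directly on the sample, because the critical case involves values of $nh$ that grow arbitrarily slowly.

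Our three theorems are stated in \S\ref{S2}. Each of \S\ref{S3}, \S\ref{S4} and \S\ref{S5} proves one of them.

\section{Main results}\label{S2}

We call \emph{monotone bandwidth} any nonincreasing sequence $(h_n)$, defined for large $n$, such that $h_n\to0$ and $nh_n\to\infty$. We do not require $nh_n$ to be monotone. In our statements the sample is drawn first, so $(h_n)$ may depend on the whole sequence $(U_i)$. Set
\[
N_n(h):=\sharp\{i\le n:\ t<U_i<t+h\},\qquad
Z_n(h):=\frac{N_n(h)-nh}{\sqrt{nh(1-h)}}=\frac{\DD_{n,h,t}(1-)}{\sqrt{h(1-h)}} .
\]
Let $\gamma$ be the standard normal law, with density $\varphi$ and distribution function $\Phi$. We begin by describing all the possible cluster sets.

\begin{theo}\label{T1}
Almost surely, the following holds for all $a\in(0,1]$ and all closed sets $C\subset\RRR$.
\begin{enumerate}
\item[(i)] If $Z_n(h_n)\leadsto C$ for a monotone bandwidth satisfying
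\[
\liminf_{n\to\infty}\frac{\log(1/h_n)}{\log n}\le a,
\]
then $\gamma(C)\ge1/(1+a)$.
\item[(ii)] If $\gamma(C)\ge1/(1+a)$, then there is a monotone bandwidth such that $h_n\ge n^{-a}$, $h_n=n^{-a+o(1)}$, $\operatorname{dist}(Z_n(h_n),C)\to0$ and $Z_n(h_n)\leadsto C$.
\end{enumerate}
\end{theo}

\noindent\textbf{Remark}: The cluster set can thus be disconnected, or even a Cantor set. Taking symmetric intervals gives, almost surely,
\begin{equation}
\min_{h_n\ge n^{-a}}\ \limsup_{n\to\infty}|Z_n(h_n)|=\Phi^{-1}\Big(\frac{2+a}{2+2a}\Big),\qquad 0<a\le1,
\end{equation}
where the minimum is over monotone bandwidths. The minimum over all monotone bandwidths is the quartile $\Phi^{-1}(3/4)$.

\medskip
Next we ask that $Z_n(h_n)$ belong to a set, and not merely approach it. Let $\mathcal A$ be the class of nonempty finite unions $A\ne\RRR$ of closed intervals of positive length, bounded or not. For $A\in\mathcal A$ put
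\begin{equation}\label{const}
p:=\gamma(A),\qquad\theta:=\frac{1-p}{p},\qquad
\sigma^2:=\frac4{p^3}\int_\RRR\frac{\big(\gamma(A\cap(-\infty,z])-p\Phi(z)\big)^2}{\varphi(z)}\,dz .
\end{equation}
Let $\mathcal H(A)$ be the random set of monotone bandwidths such that $Z_n(h_n)\in A$ for all large $n$.

\begin{theo}\label{T2}
Let $A\in\mathcal A$. If $p\le1/2$, then $\mathcal H(A)$ is almost surely empty. If $p>1/2$, then almost surely $\mathcal H(A)$ is not empty and
\begin{equation}\label{lil}
\min_{(h_n)\in\mathcal H(A)}\ \limsup_{n\to\infty}\frac{\log(1/h_n)-\theta\log n}{(2\log n\,\log_3n)^{1/2}}=\sigma .
\end{equation}
\end{theo}

\noindent\textbf{Remark}: The minimum is attained by the rule that shrinks the window only when forced to, and then as little as possible. This rule uses only $U_1,\ldots,U_n$ at time $n$, and its probability of success tends to one with its starting time. For instance, a two-sided test at level $5\%$, repeated after every observation, can be kept from ever rejecting after that time with $h_n=n^{-1/19+o(1)}$. No smaller exponent will do, even with knowledge of the future.

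\medskip
The half-line $[0,\infty)$ is a critical set in Theorem \ref{T2}. For this set, the condition $nh_n\to\infty$ can be removed.

\begin{coro}\label{C1}
Almost surely, every nonincreasing sequence of positive numbers $h_n\to0$ satisfies $F_n(h_n)<h_n$ infinitely often.
\end{coro}

In contrast, Theorem \ref{T2} provides for each $\e>0$ a monotone bandwidth with $F_n(h_n)\ge h_n-\e(h_n/n)^{1/2}$ for all large $n$.

Our last theorem concerns the whole trajectory, for bandwidths that decrease more slowly than any power of $n$. Let $V$ be a positive function such that, ultimately as $u\to\infty$,
\begin{equation}\label{V}
V(u)\uparrow\infty,\qquad V(u)/u\downarrow0 .
\end{equation}
Define
\[
\wth_n:=e^{-V(\log n)},\qquad \ell_n:=\log\frac{\log n}{\log(1/\wth_n)},\qquad
X_n(h):=\frac{\DD_{n,h,t}}{(2h\ell_n)^{1/2}} .
\]

\begin{theo}\label{T3}
Under (\ref{V}), the following holds almost surely, for the sup norm.
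\begin{enumerate}
\item[(i)] For every monotone bandwidth with $h_n\ge\wth_n$, every $g\in\SSS$ is a cluster point of $X_n(h_n)$.
\item[(ii)] There is a monotone bandwidth such that $h_n\ge\wth_n$, $\log h_n\sim\log\wth_n$, $\operatorname{dist}(X_n(h_n),\SSS)\to0$ and $X_n(h_n)\leadsto\SSS$.
\end{enumerate}
\end{theo}

\noindent\textbf{Remark}: If $\log_2(1/\wth_n)=o(\log_2n)$, the inner half of (\ref{mason}) therefore holds along all monotone bandwidths above $\wth_n$ at once. If $\wth_n=\exp(-(\log n)^b)$ with $0<b<1$, the part of $\SSS$ that cannot be avoided in (\ref{mason}) is exactly $\sqrt{1-b}\,\SSS$. If $\wth_n=n^{-1/\log_2n}$, then $\ell_n=\log_3n$. In a polynomial range one can even have $\|\DD_{n,h_n,t}\|=O(h_n^{1/2})$, as shown at the end of \S\ref{S5}.

\medskip
\noindent\textbf{The tail quantile process}

\noindent Theorem 3 of Varron (2012), which extends a Bahadur--Kiefer representation of Einmahl and Mason (1988), implies that almost surely
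\[
\sup_{n^{-a'}\le h\le n^{-b'}}h^{-1/2}|\alpha_n(h)+\beta_n(h)|\to0,\qquad 0<b'<a'<1 .
\]
Since $\gamma$ is symmetric, Theorem \ref{T1} with $t=0$ gives the following.

\begin{coro}
Almost surely, for each $a\in(0,1)$, the cluster sets of $h_n^{-1/2}\beta_n(h_n)$ along monotone bandwidths $h_n=n^{-a+o(1)}$ are exactly the closed sets $C$ with $\gamma(C)\ge1/(1+a)$.
\end{coro}

\section{Proof of Theorem \ref{T1}}\label{S3}

Replacing $U_i$ by $U_i-t$ modulo $1$, we take $t=0$ in all the proofs. We first study one extremal bandwidth for each $A\in\mathcal A$. The theorem is then obtained by comparison and concatenation.

\subsection{The greatest admissible bandwidth}

\subsubsection{Definitions}

Fix $A\in\mathcal A$ and an integer $n_0\ge2$. With $\sup\emptyset:=0$, set
\[
H_{n_0-1}:=1/2,\qquad H_n:=\sup\{h\in(0,H_{n-1}]:\ Z_n(h)\in A\},\quad n\ge n_0 .
\]
As $Z_n$ is left continuous and $A$ is closed, $Z_n(H_n)\in A$ whenever $H_n>0$. By induction, any nonincreasing sequence $(h_n)_{n\ge n_0}$ in $(0,1/2]$ satisfies
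\begin{equation}\label{comp}
Z_n(h_n)\in A\ \text{ for all }n\ge n_0\quad\Longrightarrow\quad h_n\le H_n\ \text{ for all }n\ge n_0 .
\end{equation}
Let $\EE=\EE(A,n_0)$ be the event $\{nH_n\to\infty\}$.

\begin{propo}\label{P}
(a) Almost surely on $\EE$, we have $\log(1/H_n)/\log n\to\theta$ and $Z_n(H_n)\leadsto A$.

(b) If $p>1/2$, then $\PPP(\EE(A,n_0))\to1$ as $n_0\to\infty$.
\end{propo}

To prove this, we construct $(H_n)$ by an exploration in continuous time $\tau$. Its state is $(n,h,N)$ with $N=N_n(h)$, and it starts from $n=n_0$, $h=1/2$. Write
\[
z:=Z_n(h),\quad \bar z:=1+|z|,\quad m:=nh(1-h),\quad v:=\log\frac{1-h}h,\quad w:=\log n-v .
\]
Then $e^w/4\le m\le e^w\le n$. There are two rules.
\begin{itemize}
\item While $z\in A$, $h$ is frozen and $n$ jumps to $n+1$ at rate $n$, according to exponential clocks independent of the sample.
\item While $z\notin A$, $n$ is frozen and $v$ increases at unit speed, so that $\dot h=-h(1-h)$.
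\end{itemize}
For each $n$, the bandwidth slides from $H_{n-1}$ down to $H_n$, and waits there if $H_n>0$. Put $u_\tau:=\int_0^\tau1_A(z_s)ds$, so that $v_\tau=\tau-u_\tau$. The sample size $n_\tau$ is a Yule process evaluated at time $u_\tau$. Hence there are finitely many jumps and changes of rule in bounded time, $n_\tau e^{-u_\tau}$ is a positive martingale, and
\begin{equation}\label{yule}
\log n_\tau=u_\tau+O(1)\qquad\text{almost surely.}
\end{equation}
Note also that $\EE=\{w_\tau\to\infty\}$.

The exploration does not reveal the positions of the $N$ points inside $(0,h)$. Given its past, they are independent and uniform on $(0,h)$. Under the second rule, each of them therefore leaves the window at rate $|\dot h|/h=1-h$. Let $\lambda$ be the total jump rate and $\Delta$ the jump of $z$. Under the first rule, $z$ is constant between jumps and
\begin{equation}\label{r1}
\lambda=n,\qquad\Delta=(r-1)z+r\,\frac{B-h}{\sqrt m},\qquad r:=\sqrt{\frac n{n+1}},
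\end{equation}
where $B$ is Bernoulli with mean $h$. Under the second rule,
\begin{equation}\label{r2}
\lambda=N(1-h)=m+(1-h)z\sqrt m,\qquad\Delta=-\frac1{\sqrt m},\qquad\dot z=\sqrt m+\Big(\frac12-h\Big)z .
\end{equation}

For a $C^1$ function $\Psi(z,w)$, with derivative $\dot\Psi$ between jumps and jump $\Delta\Psi$, define
\[
\GG\Psi:=\dot\Psi+\lambda\EEE(\Delta\Psi),\qquad\Gamma\Psi:=\lambda\EEE\big((\Delta\Psi)^2\big),
\]
where the expectations are over $B$. Observe that $\Gamma^{1/2}$ is a seminorm. The variable $w$ either jumps by $\log(1+1/n)$ at rate $n$, or decreases at unit speed. Thus
\begin{equation}\label{Gw}
\GG w=2\cdot1_A(z)-1+O(e^{-w}),\qquad\Gamma w\le e^{-w}.
\end{equation}
We only use states with $w\ge w_*$, where $w_*\ge5$ is a constant that we enlarge when needed. In these states $m\ge16$. The constants $c$ and $w_*$, and those implied in estimates of $\GG$ and $\Gamma$, may depend on $A$ but not on the state or on $n_0$.

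Let $M^\Psi$ be the compensated sum of the jumps that $\Psi(z_\tau,w_\tau)$ makes from states with $w\ge w_*$. It is a local martingale with bracket $\int_0^\tau\Gamma\Psi\,1_{\{w\ge w_*\}}ds$. On any time interval during which $w\ge w_*$, we have
\begin{equation}\label{dyn}
d\Psi(z_\tau,w_\tau)=\GG\Psi\,d\tau+dM^\Psi_\tau .
\end{equation}

\subsubsection{Two lemmas}

Our first lemma says that both rules have nearly the same generator, namely $L\psi:=\frac12(\psi''-z\psi')$. For $\psi\in C^3(\RRR)$ put
\[
\|\psi\|_*:=\max_{j=1,2,3}\ \sup_z\ \bar z^{\,j}|\psi^{(j)}(z)| .
\]

\begin{lem}\label{L1}
If $w\ge w_*$, then $\GG(z^2)=1-z^2+O(\bar z^2e^{-w/2})$ and
\[
|\GG\psi-L\psi|+|\Delta\psi|\le c\|\psi\|_*e^{-w/2},\qquad
|\Gamma\psi-(\psi')^2|\le c\|\psi\|_*^2e^{-w/2}.
\]
\end{lem}

\begin{proof}
Under (\ref{r1}), $\GG z=n(r-1)z$ and $\lambda\EEE\Delta^2=r^2+n(1-r)^2z^2$, where $0\le1-r\le1/(2n)$ and $n(1-r)=1/2+O(1/n)$. Under (\ref{r2}), $\GG z=-z/2$ and $\lambda\EEE\Delta^2=1+(1-h)zm^{-1/2}$. In both cases,
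\[
\GG z=-\frac z2+O(\bar zm^{-1/2}),\qquad\lambda\EEE\Delta^2=1+O(\bar z^2m^{-1/2}),\qquad|\Delta|\le\bar zm^{-1/2}\le\frac{\bar z}4 .
\]
In particular $\lambda\EEE|\Delta|^3=O(\bar z^3m^{-1/2})$, and $1+|y|$ is comparable to $\bar z$ for $y$ between $z$ and $z+\Delta$. Taylor's formula gives
\begin{align*}
\GG\psi&=\psi'(z)\,\GG z+\tfrac12\psi''(z)\,\lambda\EEE\Delta^2+O\big(\|\psi\|_*\bar z^{-3}\lambda\EEE|\Delta|^3\big),\\
\Delta\psi&=\Delta\cdot\big(\psi'(z)+O(\|\psi\|_*\bar z^{-1}m^{-1/2})\big).
\end{align*}
These imply the bounds on $\psi$. Finally, $\GG(z^2)=2z\,\GG z+\lambda\EEE\Delta^2$.
\end{proof}

We apply this to solutions of Stein's (1972) equation. Let $f$ be bounded, and constant on each of $(-\infty,-R]$ and $[R,\infty)$ for some $R\ge1$. Write $\gamma(f):=\int f\,d\gamma$, and define $G_f$ by
\[
G_f(0)=0,\qquad G_f'(z)=\frac2{\varphi(z)}\int_{-\infty}^z\big(f-\gamma(f)\big)\,d\gamma .
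\]
Then $LG_f=f-\gamma(f)$ wherever $f$ is continuous. On each side of $[-R,R]$, $G_f'$ is a constant multiple of the Mills ratio $\int_0^\infty e^{-|z|y-y^2/2}dy$, whose $j$-th derivative is bounded by $j!\,|z|^{-j-1}$. Using the differential equation on $[-R,R]$, we get for smooth $f$
\begin{equation}\label{st1}
\|G_f\|_*\le c_R(\|f\|+\|f'\|),\qquad|G_f(z)|\le c_R\|f\|\log\bar z .
\end{equation}
If $f$ vanishes outside $[-R,R]$ and $\gamma(f)=0$, then $G_f'$ also vanishes outside $[-R,R]$. In that case, whether or not $f$ is smooth,
\begin{equation}\label{st2}
\|G_f\|+\|G_f'\|\le c_R\int|f(z)|\,dz .
\end{equation}
Put $G:=G_{1_A}$. Its derivative is bounded and continuous, and $\gamma((G')^2)=p^3\sigma^2>0$ by (\ref{const}). Since $G$ is not $C^3$, we smooth it at a scale depending on $w$.

\begin{lem}\label{L2}
There are smooth functions $G^+(z,w)$ and $G^-(z,w)$ such that, for $w\ge w_*$,
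\begin{gather}
\GG G^--cw^{-3}\le1_A(z)-p\le\GG G^++cw^{-3},\label{sand}\\
|\Gamma G^\pm-G'(z)^2|\le cw^{-3},\qquad|\Delta G^\pm|\le c,\qquad|G^\pm|\le c\log\bar z .\label{brack}
\end{gather}
\end{lem}

\begin{proof}
Let $\omega:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For large $w$, the functions
\[
\omega\big(w^3\operatorname{dist}(z,A)\big)\qquad\text{and}\qquad1-\omega\big(w^3\operatorname{dist}(z,A^c)\big)
\]
are smooth in $(z,w)$. They lie above and below $1_A$ respectively, and differ from it only within $w^{-3}$ of the finite set $\partial A$. Add to each the multiple of a fixed smooth bump function that makes its $\gamma$-mean equal to $p$. This multiple and its derivative in $w$ are $O(w^{-3})$. The resulting functions $f_w^+$ and $f_w^-$ are uniformly bounded, agree with $1_A$ outside a fixed compact interval, and satisfy
\[
\pm(f_w^\pm-1_A)\ge-cw^{-3},\quad\|\partial_zf_w^\pm\|\le cw^3,\quad
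\int\big(|f_w^\pm-1_A|+|\partial_wf_w^\pm|\big)dz\le cw^{-3}.
\]
Set $G^\pm(z,w):=G_{f_w^\pm}(z)$. By (\ref{st1}), $\|G^\pm(\cdot,w)\|_*\le cw^3$ and $|G^\pm|\le c\log\bar z$. By (\ref{st2}) and linearity,
\[
|\partial_zG^\pm-G'|+|\partial_wG^\pm|\le cw^{-3}.
\]
The motion of $w$ therefore contributes $O(w^{-3})$ to each of $\GG G^\pm$, $\Delta G^\pm$ and $(\Gamma G^\pm)^{1/2}$. Applying Lemma \ref{L1} to $G^\pm(\cdot,w)$, we obtain (\ref{brack}) and $\GG G^\pm=f_w^\pm(z)-p+O(w^{-3})$, which gives (\ref{sand}).
\end{proof}

\subsubsection{Proof of Proposition \ref{P}}

Apply Bernstein's inequality at the points $h=j/n$, and use the monotonicity of $N_n$ between them. By the Borel--Cantelli lemma, almost surely for all large $n$,
\begin{equation}\label{crude}
\sup_{1/n\le h\le1/2}|Z_n(h)|\le(\log n)^2 .
\end{equation}
Together with (\ref{yule}), this shows that
\begin{equation}\label{logz}
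\log\bar z_\tau=O(\log\tau)\qquad\text{almost surely on }\EE .
\end{equation}

(a) Let $f$ be smooth with compact support. By Lemma \ref{L1}, the bracket of $M^{G_f}$ is $O(\tau)$, so $M^{G_f}_\tau=o(\tau)$ almost surely. On $\EE$ we also have $\GG G_f=f(z_\tau)-\gamma(f)+o(1)$, and $G_f(z_\tau)=o(\tau)$ by (\ref{st1}) and (\ref{logz}). Hence (\ref{dyn}) gives
\begin{equation}\label{erg}
\frac1\tau\int_0^\tau f(z_s)\,ds\to\gamma(f)\qquad\text{almost surely on }\EE .
\end{equation}
Using countably many $f$, we see that the occupation measures of $z$ converge vaguely to $\gamma$. They converge weakly, because $\gamma$ is a probability measure. So (\ref{erg}) extends to bounded continuous functions and to indicators of intervals. In particular,
\begin{equation}\label{speed}
\log n_\tau\sim p\tau,\qquad v_\tau\sim(1-p)\tau,\qquad w_\tau/\tau\to2p-1 .
\end{equation}
Evaluating at times when $h=H_n$ yields $\log(1/H_n)/\log n\to\theta$. Moreover, $z$ visits every open subinterval of $A$ at arbitrarily late times, and $z=Z_n(H_n)$ at those times. As $A$ is the closure of its interior, $Z_n(H_n)\leadsto A$.

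(b) Put $\eta:=p-1/2$ and $\Psi:=w-2G^-$. By (\ref{Gw}) and Lemma \ref{L2}, we can choose $w_*$ so that $\GG\Psi\ge\eta$ and $\Gamma\Psi\le c$ for $w\ge w_*$. Consider the following three events:
\begin{itemize}
\item $|M_\tau^\Psi|\le\frac14\log n_0+\frac12\eta\tau$ for all $\tau$;
\item $n_\tau\le n_0^2e^\tau$ for all $\tau$;
\item (\ref{crude}) holds for all $n\ge n_0$.
\end{itemize}
The first fails with probability $O(1/\log n_0)$, by Doob's $L^2$ inequality on the intervals $[0,2^j\log n_0]$, $j\ge0$. The second fails with probability at most $1/n_0$, by the maximal inequality for $n_\tau e^{-u_\tau}$. The probability of the third tends to one.

The initial value of $w$ is $\log n_0$. On the three events, for large $n_0$ and up to the first time that $w$ reaches $w_*$, (\ref{dyn}) gives
\[
w_\tau\ge\tfrac34\log n_0+\tfrac12\eta\tau-c\log(2\log n_0+\tau)\ge\tfrac12\log n_0+\tfrac14\eta\tau .
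\]
Since $w$ has no downward jumps, it never reaches $w_*$, and it tends to infinity. $\Box$

\subsection{Proof of Theorem \ref{T1}}

Let $\mathcal A_0$ be the countable class of sets in $\mathcal A$ whose finite endpoints are rational. We discard a single null set, outside which two things hold. First, the conclusion of Proposition \ref{P}(a) is valid for all $A\in\mathcal A_0$ and all $n_0$. Second, for each $A\in\mathcal A_0$ with $\gamma(A)>1/2$, the event $\EE(A,n_0)$ occurs for some $n_0$.

(i) Suppose that $Z_n(h_n)\leadsto C$ and $\gamma(C)<1/(1+a)$. Choose finitely many bounded open intervals with rational endpoints, whose closures are disjoint and miss $C$, and whose total $\gamma$-measure exceeds $a/(1+a)$. The complement $A$ of their union is in $\mathcal A_0$ and has $\theta>a$. For some $n_0$, we have $h_n\le1/2$ and $Z_n(h_n)\in A$ for all $n\ge n_0$. By (\ref{comp}), $h_n\le H_n$, so $\EE(A,n_0)$ occurs. It follows that $\liminf\log(1/h_n)/\log n\ge\theta>a$.

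(ii) Put $p_*:=1/(1+a)\in[1/2,1)$ and $O_j:=\{z:\operatorname{dist}(z,C)<1/j\}$. Then $\gamma(O_j)>p_*$, because either $C=\RRR$ or $O_j\setminus C$ is open and nonempty. We can therefore choose sets $A_j\in\mathcal A_0$ such that
\[
A_j\subset O_j,\qquad\sup_{z\in C\cap[-j,j]}\operatorname{dist}(z,A_j)\le1/j,\qquad\gamma(A_j)\downarrow p_*\ \text{strictly}.
\]
To do so, take very short intervals around a finite net of $C\cap[-j,j]$, and add intervals contained in $O_j$ until the measure slightly exceeds $p_*$.

Proposition \ref{P} provides monotone bandwidths $H^j_n=n^{-\theta_j+o(1)}$ with $Z_n(H_n^j)\in A_j$ and $Z_n(H_n^j)\leadsto A_j$, where $\theta_j\uparrow a$ strictly. Choose integers $\nu_2<\nu_3<\cdots$ such that, for all $n\ge\nu_j$,
\[
n^{-a}\le H_n^j\le H_n^{j-1},\qquad nH_n^j\ge j,\qquad\Big|\frac{\log(1/H_n^j)}{\log n}-\theta_j\Big|\le\frac1j .
\]
Take each $\nu_{j+1}$ so large that $\{Z_n(H^j_n):\nu_j\le n<\nu_{j+1}\}$ also comes within $2/j$ of every point of $C\cap[-j,j]$. The sequence defined by $h_n:=H_n^j$ for $\nu_j\le n<\nu_{j+1}$ has all the required properties. $\Box$

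\section{Proof of Theorem \ref{T2}}\label{S4}

By (\ref{comp}), each element of $\mathcal H(A)$ ultimately lies below a sequence $(H_n)$ for which $\EE(A,n_0)$ occurs. Conversely, $(H_n)\in\mathcal H(A)$ almost surely on $\EE$. In view of Proposition \ref{P}(b), two statements remain to be proved for fixed $n_0$. If $p>1/2$, the upper limit in (\ref{lil}) equals $\sigma$ for $h_n=H_n$, almost surely on $\EE$. If $p\le1/2$, then $\PPP(\EE)=0$.

\subsection{The case $p>1/2$}

We need the martingale law of the iterated logarithm.

\begin{fact}[Stout, 1970; L\'epingle, 1978]\label{F1}
Let $M$ be a local martingale with bounded jumps. Almost surely on $\{\langle M\rangle_\infty=\infty\}$,
\[
\limsup_{\tau\to\infty}\frac{M_\tau}{(2\langle M\rangle_\tau\log_2\langle M\rangle_\tau)^{1/2}}=1 .
\]
\end{fact}

We argue on $\EE$. By (\ref{speed}), $w_\tau^{-3}$ is integrable at infinity. Also, $\int_0^\tau(p-1_A(z_s))ds=p(v_\tau-\theta u_\tau)$. Hence (\ref{dyn}), Lemma \ref{L2} and (\ref{logz}) give
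\[
M_\tau^{G^+}-O(\log\tau)\le p(v_\tau-\theta u_\tau)\le M_\tau^{G^-}+O(\log\tau).
\]
Both martingales have bounded jumps. By (\ref{brack}), and (\ref{erg}) with $f=(G')^2$, both brackets are equivalent to $p^3\sigma^2\tau$. Fact \ref{F1}, (\ref{yule}) and the relation $\tau\sim p^{-1}\log n_\tau$ now yield
\[
\limsup_{\tau\to\infty}\frac{v_\tau-\theta\log n_\tau}{(2\log n_\tau\,\log_3n_\tau)^{1/2}}=\sigma .
\]
The largest value of $v_\tau$ while $n_\tau=n$ is $\log(1/H_n)+O(1)$. This proves (\ref{lil}).

\subsection{The case $p\le1/2$}

If $p<1/2$, then (\ref{speed}) contradicts $w_\tau\to\infty$, so $\PPP(\EE)=0$. Now let $p=1/2$. We use a logarithmic Lyapunov function, as in Lamperti's (1960) recurrence criteria.

Choose a nondegenerate compact interval $I$ on which $G'$ does not vanish, and a smooth $\chi\ge0$ supported in $I$ with $\gamma(\chi)=2$. The function $q(z):=z^2+G_\chi(z)$ satisfies $|q|\le c\bar z^2$ and $Lq=\chi-1-z^2$. By Lemma \ref{L1}, for large $w$,
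\[
\GG(w^{-3}q)=w^{-3}\big(\chi(z)-1-z^2\big)+O(w^{-4}\bar z^2)\le w^{-3}\big(\chi(z)-\tfrac12\big).
\]
Since $p=1/2$, (\ref{Gw}) and (\ref{sand}) give $\GG(w-2G^+)\le c_1w^{-3}$ for some $c_1>0$. Consequently
\begin{equation}\label{lyap}
\Lambda:=w-2G^+(z,w)+2c_1w^{-3}q(z)\qquad\text{satisfies}\qquad\GG\Lambda\le2c_1w^{-3}\chi(z).
\end{equation}
For large $w$ we also have
\[
\Lambda\ge w-c\log\bar z+2c_1w^{-3}z^2\ge w/2 .
\]
This is clear if $|z|\le w^2$, and follows from $w^{-3}z^2\ge|z|^{1/2}$ otherwise.

Now write
\[
\GG\log\Lambda=\frac{\GG\Lambda}\Lambda+\lambda\EEE\Big(\log\Big(1+\frac{\Delta\Lambda}\Lambda\Big)-\frac{\Delta\Lambda}\Lambda\Big).
\]
The second term is never positive, so (\ref{lyap}) gives $\GG\log\Lambda\le0$ for $z\notin I$. Uniformly in $z\in I$, as $w\to\infty$, we have $\Lambda=w+O(1)$, $\Delta\Lambda=O(1)$ and $\Gamma\Lambda=4G'(z)^2+o(1)$. Since $\log(1+x)-x\le-x^2/4$ near $0$, there is $c_2>0$ such that
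\[
\GG\log\Lambda\le cw^{-4}-c_2w^{-2}\le0,\qquad z\in I,\ w\text{ large}.
\]
Enlarge $w_*$ so that all these bounds hold for $w\ge w_*$.

Let $k$ be an integer. On $\{w_k>w_*\}$, start $\log\Lambda(z_\tau,w_\tau)$ at time $k$ and stop it when $w$ reaches $w_*$. This is a positive local supermartingale, so it has a finite limit almost surely. On $\EE$, for some $k$ it is never stopped, and it then tends to infinity because $\Lambda\ge w/2$. Hence $\PPP(\EE)=0$. $\Box$

\subsection{Proof of Corollary \ref{C1}}

Take $A=[0,\infty)$. If $0<H_n<H_{n-1}$, then $nH_n\le N_n(H_n)\le N_n(h)<nh$ for all $h\in(H_n,H_{n-1}]$, so that
\begin{equation}\label{diag}
N_n(H_n)=nH_n .
\end{equation}
In particular all the $H_n$ are rational, while almost surely no $U_i$ is.

Suppose that $(h_n)_{n\ge n_0}$ is nonincreasing in $(0,1/2]$ and that $F_n(h_n)\ge h_n$ for all $n\ge n_0$. Then $h_n\le H_n$ by induction. Indeed, if $h_n$ is not a sample point, then $Z_n(h_n)\ge0$. If it is one, then $h_n<H_{n-1}$ and $F_n(h_n)>h_n$ by irrationality, so $Z_n\ge0$ just to the right of $h_n$. It thus suffices to prove that, for each $n_0$, almost surely $H_n=0$ for some $n$.

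Suppose that all the $H_n$ are positive. Since $\PPP(\EE)=0$, almost surely $\liminf nH_n<\infty$. In particular $H_n$ moves infinitely often, and $nH_n$ increases between moves. By (\ref{diag}), there is an integer $k\ge1$ such that $N_n(H_n)=nH_n=k$ infinitely often.

For such an $n$, condition on the exploration up to its arrival at $(n,H_n)$. With probability $2^{-k}(1-k/n)^n\ge8^{-k}$, the $k$ points of the window lie in $(H_n/2,H_n)$ and none of $U_{n+1},\ldots,U_{2n}$ falls in $(0,H_n)$. In that case $N_{2n}(h)<2nh$ for all $0<h\le H_n$, so $H_{2n}=0$. The conditional probability of reaching zero therefore does not tend to $0$. By L\'evy's zero--one law, the event that all the $H_n$ are positive is null. $\Box$

\section{Proof of Theorem \ref{T3}}\label{S5}

Here $nh_n$ is large, and we can pass to a Gaussian field. We use two classical results.

\begin{fact}[Koml\'os, Major, Tusn\'ady, 1975]\label{F2}
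On a suitable probability space there is a continuous centered Gaussian process $K(y,x)$, $y\ge0$, $x\in[0,1]$, with covariance $(y\wedge y')(x\wedge x'-xx')$, such that almost surely $\|\sqrt n\alpha_n-K(n,\cdot)\|=O((\log n)^2)$.
\end{fact}

\begin{fact}[Borell, 1975; Tsirelson, Ibragimov, Sudakov, 1976]\label{F3}
Let $\zeta$ be the supremum of a separable, almost surely bounded, centered Gaussian process with variances at most $\kappa^2$. Then $\PPP(\zeta\ge\EEE\zeta+x)\le e^{-x^2/(2\kappa^2)}$ for $x\ge0$.
\end{fact}

For $u,v\ge0$ put
\[
Y_{u,v}(s):=e^{(v-u)/2}K(e^u,e^{-v}s),\qquad s\in[0,1].
\]
The increments of $K$ over $n\le y\le n+1$ are almost surely $O((\log n)^{1/2})$, uniformly in $x$. So Fact \ref{F2} gives, almost surely for each $a<1$,
\begin{equation}\label{kmt}
\sup_{n^{-a}\le h\le1}\ \sup_{n\le e^u\le n+1}\big\|h^{-1/2}\DD_{n,h,0}-Y_{u,\log(1/h)}\big\|\to0 .
\end{equation}
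This covers $h\ge\wth_n$, since $\wth_n=n^{-o(1)}$. Write $\ell(u):=\log(u/V(u))$, so that $\ell_n=\ell(\log n)$. By (\ref{V}), $\ell(u)\to\infty$ and, for large $u\le u'$,
\begin{equation}\label{slow}
0\le\ell(u')-\ell(u)\le\log(u'/u).
\end{equation}

\subsection{Proof of (i)}

Fix $g\in\SSS$ and $\eta$ with $\|g\|_H^2<\eta<1$, and fix $\e\in(0,1)$. Choose $\delta\in(0,1)$ such that $\|e^{x/2}g(e^{-x}\cdot)-g\|\le\e$ for $0\le x\le\delta$. For a large integer $k$, write $\ell:=\ell(k)$ and
\[
O_{i,j}:=\big\{\|(2\ell)^{-1/2}Y_{i,j\delta}-g\|<\e\big\},\qquad k\le i\le2k .
\]
Since $Y_{u,v+x}=e^{x/2}Y_{u,v}(e^{-x}\cdot)$, on $O_{i,j}$ we have
\begin{equation}\label{cell}
\|(2\ell)^{-1/2}Y_{i,v}-g\|<3\e\qquad\text{for all }v\in[j\delta,(j+1)\delta].
\end{equation}
Fix $j_0$ with $e^{-j_0\delta}\le\e/4$, and put $\rho:=e^{-1/2}$.

\begin{lem}\label{L3}
For all large $k$ and all integers $j_k,\ldots,j_{2k}\ge j_0$,
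\[
\PPP\Big(\bigcap_{i=k}^{2k}O_{i,j_i}^c\Big)\le\exp\big(-(1-\rho)ke^{-\eta\ell}\big).
\]
\end{lem}

\begin{proof}
With $h=e^{-v}$, the process $Y_{i,v}$ has the law of
\[
W(s)-hsW(1)-s\sqrt{h(1-h)}\,\xi,
\]
where $W$ is a Wiener process and $\xi$ is an independent standard normal variable. Hence, for large $k$ and all $j\ge j_0$,
\[
\PPP(O_{i,j})\ge\PPP(|\xi|\le1)\,\PPP\big(\|(2\ell)^{-1/2}W-g\|<\e/2\big)\ge e^{-\eta\ell}.
\]
The last step is the Cameron--Martin lower bound for shifted balls.

We conclude by an argument familiar for random walks on expanders (Ajtai, Koml\'os and Szemer\'edi (1987)). The Brownian bridges $B_i:=e^{-i/2}K(e^i,\cdot)$ form a stationary Gaussian autoregression with coefficient $\rho$, and $O_{i,j}$ depends only on $B_i$. The transition operator $P$ multiplies the $d$-th Wiener chaos by $\rho^d$. So $P=(1-\rho)\Pi+\rho P'$, where $\Pi$ is the projection on constants and $P'$ is a contraction of $L^2$. If two sets $F,F'$ have measure at most $1-e^{-\eta\ell}$, the operator $1_FP1_{F'}$ therefore has norm at most
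\[
(1-\rho)(1-e^{-\eta\ell})+\rho=1-(1-\rho)e^{-\eta\ell}.
\]
By the Markov property, the probability in the lemma is bounded by a product of $k$ such norms.
\end{proof}

Let $J:=[V(2k)/\delta]+1$. For large $k$, (\ref{V}) gives $ke^{-\ell}\le J\le3\delta^{-1}ke^{-\ell}$. The number of nondecreasing sequences $(j_k,\ldots,j_{2k})$ in $\{j_0,\ldots,J\}$ is thus at most
\[
\binom{k+1+J}{J}\le(2ek/J)^J\le\exp(6\delta^{-1}k\ell e^{-\ell}).
\]
Now $\ell e^{-\ell}=o(e^{-\eta\ell})$ and $e^\ell\le k$. By Lemma \ref{L3}, the probability that one of these sequences avoids all its events $O_{i,j_i}$ is at most $\exp(-\frac12(1-\rho)k^{1-\eta})$ for large $k$. This is summable. So almost surely, for all large $k$, every such sequence has an index $i$ for which $O_{i,j_i}$ occurs.

Given any monotone bandwidth with $h_n\ge\wth_n$, apply this to $j_i:=[\delta^{-1}\log(1/h_{[e^i]})]$. By (\ref{kmt}), (\ref{slow}) and (\ref{cell}),
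\[
\liminf_{n\to\infty}\|X_n(h_n)-g\|\le3\e .
\]
The exceptional null set does not depend on $(h_n)$. Let $\e$ tend to $0$ along a sequence, and let $g$ range over a countable dense subset of $\SSS$ with $\|g\|_H<1$. Since cluster sets are closed, (i) follows. $\Box$

\subsection{Proof of (ii)}

Fix $\e\in(0,1)$. Let $\mathcal B_0$ be the closed unit ball of $C[0,1]$, and let $\|\cdot\|_\e$ be the norm with unit ball $\SSS+\e\mathcal B_0$. Put
\[
\zeta(i,v):=\sup_{i\le u\le i+1}\|Y_{u,v}\|_\e .
\]
The next lemma bounds large values at well separated bandwidths almost as if they were independent.

\begin{lem}\label{L4}
There are constants $T$ and $x_*$, depending only on $\e$, with the following property. For all $r\ge1$, all $i_1,\ldots,i_r\ge0$, all $v_1,\ldots,v_r\ge0$ with $v_{l+1}-v_l\ge T$, and all $x_1,\ldots,x_r\ge x_*$,
\[
\PPP\big(\zeta(i_l,v_l)>x_l\text{ for all }l\le r\big)\le\exp\Big(-\frac{\sum_lx_l^2}{2(1+2\e)}\Big).
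\]
\end{lem}

\begin{proof}
The dual unit ball of $\|\cdot\|_\e$ consists of the signed measures $\mu$ such that
\[
\big(\operatorname{Var}\mu(W)\big)^{1/2}+\e|\mu|([0,1])\le1 .
\]
The covariance of $Y_{u,v}$ is $s\wedge s'-e^{-v}ss'$, and
\[
0\le\operatorname{Cov}(Y_{u,v}(s),Y_{u',v'}(s'))\le e^{-|v-v'|/2}.
\]
For $\mu,\mu'$ in the dual ball, it follows that
\[
\operatorname{Var}\mu(Y_{u,v})\le1,\qquad
\big|\operatorname{Cov}\big(\mu(Y_{u,v}),\mu'(Y_{u',v'})\big)\big|\le\e^{-2}e^{-|v-v'|/2}.
\]
Choose $T$ such that $2\e^{-2}\sum_{j\ge1}e^{-jT/2}\le\e$. Then $\sum_lx_l\zeta(i_l,v_l)$ is the supremum of the centered Gaussian variables $\sum_lx_l\mu_l(Y_{u_l,v_l})$, whose variances are at most $(1+\e)\sum_lx_l^2$.

Represent $K(y,x)$ as $W(y,x)-xW(y,1)$ for a Wiener sheet $W$. Scaling shows that $\EEE\zeta(i,v)\le c/\e$ for all $i,v\ge0$. The mean of the supremum is therefore at most $c(\e x_*)^{-1}\sum_lx_l^2$. On the event of the lemma, the supremum exceeds $\sum_lx_l^2$. Fact \ref{F3} gives the result when $x_*$ is large enough.
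\end{proof}

Fix $b\in(0,1)$, and put
\[
x(i):=(1+2\e)(2\ell(i))^{1/2},\qquad q_i:=e^{-x(i)^2/(2+4\e)}=(V(i)/i)^{1+2\e}.
\]
Choose $i_0$ beyond which (\ref{V}) holds, $x(i)\ge x_*$ and $q_i\le1/4$. Let $Q_k:=\sum_{i=i_0}^kq_i$. Starting from $J_{i_0-1}:=0$, define
\[
J_i:=\inf\big\{j\ge J_{i-1}:\ \zeta(i,bV(i)+jT)\le x(i)\big\}.
\]
If $J_k\ge r$, there are integers $i_0\le i_1\le\cdots\le i_r\le k$ such that
\[
\zeta\big(i_l,bV(i_l)+(l-1)T\big)>x(i_l),\qquad l=1,\ldots,r .
\]
Indeed, take for $i_l$ the first $i$ with $J_i\ge l$. These levels are $T$-separated because $V$ is nondecreasing. By Lemma \ref{L4},
\[
\PPP(J_k\ge r)\le\sum_{i_0\le i_1\le\cdots\le i_r\le k}q_{i_1}\cdots q_{i_r}
\le2^{-r}\prod_{i=i_0}^k(1-2q_i)^{-1}\le2^{-r}e^{4Q_k}.
\]
Since $J_k$ and $Q_k$ are nondecreasing, the probability that $J_k\ge r$ for some $k$ with $Q_k\le r/8$ is at most $(\sqrt e/2)^r$. This is summable in $r$, so almost surely
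\begin{equation}\label{JQ}
J_k\le8Q_k+O(1).
\end{equation}
Moreover $Q_k=o(V(k))$. To see this, fix $R>1$. The terms with $i\le RV(k)$ sum to $o(V(k))$, because $q_i\to0$. The other terms sum to at most
\[
V(k)^{1+2\e}\sum_{i>RV(k)}i^{-1-2\e}\le c_\e R^{-2\e}V(k),
\]
and $R$ is arbitrary.

For $i=[\log n]$, set $h_n^{\e,b}:=\exp(-bV(i)-J_iT)$. This is a monotone bandwidth, and $\log h_n^{\e,b}\sim b\log\wth_n$ by (\ref{JQ}). By (\ref{kmt}) and the definition of $J_i$, the distance from $X_n(h_n^{\e,b})$ to $(1+2\e)(\SSS+\e\mathcal B_0)$ tends to $0$. Hence
\[
\limsup_{n\to\infty}\operatorname{dist}\big(X_n(h_n^{\e,b}),\SSS\big)\le5\e .
\]
Let $h^j$ be this sequence for $\e=1/j$ and $b=1-1/j$. Choose $\nu_3<\nu_4<\cdots$ such that, for $n\ge\nu_j$,
\[
\wth_n\le h_n^j\le\min\big(h_n^{j-1},\wth_n^{1-2/j}\big),\qquad\operatorname{dist}(X_n(h_n^j),\SSS)\le6/j .
\]
Put $h_n:=h_n^j$ for $\nu_j\le n<\nu_{j+1}$. This monotone bandwidth satisfies $h_n\ge\wth_n$, $\log h_n\sim\log\wth_n$ and $\operatorname{dist}(X_n(h_n),\SSS)\to0$. By (i), the cluster set of $X_n(h_n)$ is the whole of $\SSS$. $\Box$

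\medskip
\noindent\textbf{Remark}: Let $0<b'<b<a<1$. The proof of (\ref{JQ}) also applies with $V(i)=i$ and a constant threshold $x(i)=x$, for which $q_i=q:=e^{-x^2/(2+4\e)}$. Take $x\ge x_*$ so large that $q\le1/4$ and $b+8Tq<a$. By (\ref{kmt}), we obtain almost surely a monotone bandwidth with $n^{-a}\le h_n\le n^{-b'}$ and $\|\DD_{n,h_n,t}\|=O(h_n^{1/2})$. Along it, the left side of (\ref{mason}) converges to $0$.

\end{document}
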